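\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Distributed Quantum State Certification\\ by Hadamard Tests and a Rank Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
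\maketitle

\begin{abstract}
In distributed state certification, $m$ nodes hold one copy each of a
$d$-dimensional state $\rho$. Each sends a $d_q$-dimensional quantum message to a
central node, which must tell $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\eps$. Doosti,
Sweke, and Wadhwa proved that $\bigo(d^2/(d_q\eps^2))$ nodes suffice with public
coins. For mixedness-preserving nodes, they proved a matching lower bound and a
private-coin lower bound of $\Omega(d^3/(d_q^2\eps^2))$; Chen later removed this
assumption. We give short, elementary proofs of all three bounds, with no assumption
on the nodes. Our protocol compresses the state by a Hadamard test. The message is
then linear in the chosen unitary and its adjoint, and a calculation with random signs
replaces Haar integration. In the lower bounds, all estimates on channels come from
one observation: a certain operator is a contraction of rank at most $d_q^2$. The same
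compression channel also gives an explicit private-coin protocol with
$\bigo(d^3/(d_q^2\eps^2))$ nodes. For purely quantum messages, this closes the
remaining $\sqrt{\log d}$ gap.
\end{abstract}

\section{Introduction}\label{s:intro}

A tester that holds all the copies of an unknown $d$-dimensional state needs
$\Theta(d/\eps^2)$ of them to certify it~\cite{OW15,BOW19}. Doosti, Sweke, and
Wadhwa~\cite{DSW26} asked how this changes in the \emph{distributed} setting, where
each copy must be compressed separately before it reaches the tester. Their bounds
were extended by Chen~\cite{Che26}, and then in joint work of all four
authors~\cite{CDSW26}.

The answers are simple, but the proofs use a good deal of machinery. The public-coin
upper bound rests on fourth-order Weingarten calculus. The lower bounds combine a
clipped random perturbation, an estimate for Rademacher chaos, and separate bounds on
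two norms of a Liouville matrix. This raises the following question:
\begin{center}
\emph{Can the cost of distributed state certification be found by elementary means?}
\end{center}
We show that it can. Besides textbook inequalities, our proofs use a single outside
fact: the expected operator norm of a $d\times d$ Gaussian matrix is at most
$2\sqrt d$.

\subsection{Framework}\label{ss:framework}

We use the $(0,n_q,R,0)$-model of~\cite{DSW26}, which has quantum messages and no
shared entanglement. The message dimension may be any integer $2\le d_q\le d$; messages
of $n_q$ qubits correspond to $d_q=2^{n_q}$.

\begin{definition}[Protocols]
A \emph{private-coin protocol} with $m$ nodes consists of quantum channels
$\Phi_1,\dots,\Phi_m:\CC^{d\times d}\to\CC^{d_q\times d_q}$ and an operator
$0\preceq M\preceq I$. It accepts $\rho$ with probability
$\tr\bigl(M\bigotimes_i\Phi_i(\rho)\bigr)$. In a \emph{public-coin protocol}, the tuple
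$(\Phi_1,\dots,\Phi_m,M)$ is a function of a random seed.
\end{definition}

Private randomness is already included, since a mixture of channels is a channel and a
mixture of tests is a test.

\begin{definition}[Certification]
A protocol \emph{$(\eps,\delta)$-certifies} a known state $\sigma$ if it accepts
$\sigma$ with probability at least $1-\delta$, and accepts each $\rho$ satisfying
$\|\rho-\sigma\|_1\ge\eps$ with probability at most $\delta$. For $\delta=1/4$ we say
that it \emph{$\eps$-certifies} $\sigma$.
\end{definition}

\subsection{Our results}\label{ss:results}

We give new proofs of the following three theorems. Throughout, $2\le d_q\le d$ and
all implied constants are absolute.

\begin{theorem}\label{thm:public-upper}
For every state $\sigma$ and all $\eps\in(0,2]$, $\delta\in(0,1]$, there is a
public-coin protocol that $(\eps,\delta)$-certifies $\sigma$ with
$\bigo\bigl(\frac{d^2}{d_q\eps^2}\log\frac2\delta\bigr)$ nodes.
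\end{theorem}

\begin{theorem}\label{thm:public-lower}
Let $0<\eps\le2^{-16}$. Every public-coin protocol that $\eps$-certifies $I/d$ has
$\Omega\bigl(\frac{d^2}{d_q\eps^2}\bigr)$ nodes.
\end{theorem}

\begin{theorem}\label{thm:private-lower}
Let $0<\eps\le2^{-16}$. Every private-coin protocol that $\eps$-certifies $I/d$ has
$\Omega\bigl(\frac{d^3}{d_q^2\eps^2}\bigr)$ nodes.
\end{theorem}

These contain the main results of~\cite{DSW26}, namely its Theorems~1.3--1.5. The
dependence on $\delta$ is that of the formal statement~\cite[Theorem~3.1]{DSW26}. The
lower bounds there assume $d\ge6$ and that the channels are \emph{mixedness
preserving}, meaning $\Phi_i(I/d)=I/d_q$. We need neither assumption. The extension to
arbitrary channels is due to Chen~\cite{Che26}.

A few more lines show that Theorem~\ref{thm:private-lower} is tight.

\begin{theorem}\label{thm:private-upper}
For every state $\sigma$ and all $\eps\in(0,2]$, there is a private-coin protocol that
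$\eps$-certifies $\sigma$ with $\bigo\bigl(\frac{d^3}{d_q^2\eps^2}\bigr)$ nodes.
\end{theorem}

The best earlier bound that we know is larger by a factor of $\sqrt{\log d}$, and its
channels come from the probabilistic method~\cite[Theorem~1.4]{CDSW26}.

\subsection{Technical overview}\label{ss:overview}

\subsubsection{Upper bounds}

As in~\cite{DSW26}, we look for a channel that retains about a $d_q/d$ fraction of
$\|\Delta\|_2^2$, where $\Delta=\rho-\sigma$. Earlier protocols use
$\Delta\mapsto\tr_B(U\Delta U^\dag)$ with $U$ Haar-random. The squared norm of the
output has degree four in the entries of $U$ and $\bar U$, so its variance is an
integral of degree eight over the unitary group.

We instead let a control qubit in the state $\ket+$ decide whether a unitary $W$ acts
on the register $B$ that is about to be discarded. The control qubit is sent as part of
the message. An off-diagonal block of the output is then
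$\frac12\sum_{j,k}W_{jk}\Delta_{jk}$, where the $\Delta_{jk}$ are the blocks of
$\Delta$. This is \emph{linear} in $W$. With public coins, we take $W$ to be the
Fourier matrix with random signs on its rows and columns, and the block becomes a
randomly signed sum. Without them, we let $W$ run through an orthogonal basis of
unitaries and use Parseval's identity.

\subsubsection{Lower bounds}

Here we keep the second-moment method of the earlier proofs and simplify both of its
inputs.

\paragraph{The channels:} A channel $\Phi$ enters the second moment through a
self-adjoint operator $T_\Phi$ on Hermitian matrices. This operator preserves order and
fixes $I$, so its eigenvalues are at most $1$. It factors through the message, so at
most $d_q^2$ of them are nonzero. These two remarks replace the Kadison--Schwarz and
Choi matrix arguments of~\cite[Section~5.2]{DSW26}.

\paragraph{The alternatives:} We perturb $I/d$ by a Gaussian matrix, conditioned on an
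event of probability at least $3/4$. The integrand in the second moment is nonnegative,
so dropping the conditioning costs a factor of at most $16/9$. Any factor below $2$ is
affordable. Hence Markov's inequality is the only tail bound we need, there is no
clipping error to estimate, and the remaining Gaussian integral can be computed
exactly.

\subsection{Prior work}\label{ss:prior}

\textbf{Distributed certification:} The closest works are~\cite{DSW26,Che26,CDSW26}.
They build on the classical theory of Acharya, Canonne, and Tyagi~\cite{ACT20}, and on
the study of classical messages by Liu and Acharya~\cite{LA24a}. Their compression
channel comes from~\cite{HMS15}. We follow~\cite{DSW26} in applying the
Hilbert--Schmidt estimator of B\u{a}descu, O'Donnell, and Wright~\cite{BOW19} to
compressed states, and~\cite{Che26,CDSW26} in adding such estimates over a family of
channels.

\medskip\noindent
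\textbf{Lower bound techniques:} The quantum version of the Ingster--Suslina
second-moment method is due to O'Donnell and Wadhwa~\cite{OW25}. Chen~\cite{Che26} saw
that the symmetrized $\chi^2$-divergence lets it handle arbitrary channels, and we use
this idea. Inequality~\eqref{eq:holder} is from~\cite{TKR10}, and the eigenvalue bound
in Lemma~\ref{lem:spectrum} is a special case of the monotonicity of that divergence,
which can also be found there. Perturbing along the directions that the channels see
least goes back to~\cite{ACT20}, and for quantum states to~\cite{LA24b,LA24a}. Gaussian
perturbations of $I/d$ appear in~\cite{CHLL22,LW26}.

\medskip\noindent
\textbf{Hadamard tests and sign sketches:} The Hadamard test is a standard circuit
(see, e.g.,~\cite{EAO02}), and the usefulness of its system register is the subject
of~\cite{FEK25}. Lemma~\ref{lem:signs} is the usual moment bound for sign sketches and
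their products~\cite{AMS99,IM08}. Combining random signs with a Fourier-type transform
is familiar from~\cite{AC09}, and is used for classical distributed testing
in~\cite{CN26}. We are not aware of an earlier use of these tools for distributed
state certification.

\subsection{Discussion}\label{ss:discussion}

Our lower bounds see the message only through the dimension of the linear space in
which it lies. They therefore extend at no cost to messages that also contain
classical bits (Remark~\ref{rem:hybrid}). Our upper bounds, like that
of~\cite{DSW26}, are for purely quantum messages. We do not reprove the upper bounds
of~\cite{Che26,CDSW26} for mixed messages, nor remove the factor $\sqrt{\log d}$ in
that setting.

\subsection*{Organization}

Section~\ref{s:prelim} collects the tools, and Section~\ref{s:upper} proves
Theorem~\ref{thm:public-upper}. Section~\ref{s:framework} sets up the hard instance,
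which Section~\ref{s:lower} uses to prove Theorems~\ref{thm:public-lower}
and~\ref{thm:private-lower}. Appendix~\ref{s:private} proves
Theorem~\ref{thm:private-upper}. For completeness, Appendix~\ref{s:hs} analyzes the
centralized tester, which~\cite{DSW26} takes as a black box.

\section{Preliminaries and notation}\label{s:prelim}

We write $\|\cdot\|_p$ for the Schatten $p$-norm. Let $\cH$ be the real Hilbert space
of Hermitian $d\times d$ matrices, with $\langle X,Y\rangle=\tr(XY)$. Its traceless
subspace $\cH_0$ has dimension $d^2-1$. For a self-adjoint operator $T$ on $\cH$,
$\|T\|_2^2$ is the sum of its squared eigenvalues, and $T|_\cV$ is its restriction to
an invariant subspace $\cV$. The adjoint $\Phi^*$ of a channel preserves positive
semidefiniteness and satisfies $\Phi^*(I)=I$. By Cauchy--Schwarz, for $d$-dimensional
states,
\begin{equation}\label{eq:cs}
\|\rho-\sigma\|_1\ge\eps\quad\Longrightarrow\quad\|\rho-\sigma\|_2^2\ge\eps^2/d.
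\end{equation}

The central node will run the following form of the tester of~\cite{BOW19}, which is
proved in Appendix~\ref{s:hs}.

\begin{lemma}[Hilbert--Schmidt testing]\label{lem:hs}
Let $\sigma_1,\dots,\sigma_K$ be known states, let $\rho_1,\dots,\rho_K$ be unknown
states, and put $S=\sum_t\|\rho_t-\sigma_t\|_2^2$. Let $\theta>0$. Given
$n\ge\max\{2,600\sqrt K/\theta\}$ copies of each $\rho_t$, one can distinguish $S=0$
from $S\ge\theta$ with error probability at most $1/8$.
\end{lemma}

\subsection{Moment bounds}

\begin{lemma}\label{lem:signs}
Let $v_{jk}$ be finitely many vectors in a Hilbert space, and let $x_j,y_k$ be
independent uniform signs. Then $Z=\|\sum_{j,k}x_jy_kv_{jk}\|^2$ satisfies
$\E Z=\sum_{j,k}\|v_{jk}\|^2$ and $\E Z^2\le9(\E Z)^2$.
\end{lemma}

\begin{proof}
The formula for $\E Z$ holds because the random variables $x_jy_k$ are orthonormal.
For any vectors $u_j$ we have
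$\|\sum_jx_ju_j\|^2=\sum_j\|u_j\|^2+2\sum_{j<l}x_jx_l\operatorname{Re}\langle u_j,u_l\rangle$,
and hence
\[
\E\Bigl\|\sum_jx_ju_j\Bigr\|^4
=\Bigl(\sum_j\|u_j\|^2\Bigr)^2+4\sum_{j<l}\bigl(\operatorname{Re}\langle u_j,u_l\rangle\bigr)^2
\le3\Bigl(\sum_j\|u_j\|^2\Bigr)^2.
\]
Apply this first in $x$, with $u_j=\sum_ky_kv_{jk}$, and then in $y$, with the vectors
$w_k=\bigoplus_jv_{jk}$:
\[
\E Z^2\le3\,\E\Bigl(\sum_j\|u_j\|^2\Bigr)^2=3\,\E\Bigl\|\sum_ky_kw_k\Bigr\|^4
\le9\Bigl(\sum_{j,k}\|v_{jk}\|^2\Bigr)^2.\qedhere
\]
\end{proof}

\begin{fact}[{Gordon; see~\cite[Theorem~5.32]{Ver12}}]\label{fact:gordon}
A $d\times d$ matrix $\Gamma$ with independent real $N(0,1)$ entries satisfies
$\E\|\Gamma\|_\infty\le2\sqrt d$.
\end{fact}

\section{Public-coin upper bound}\label{s:upper}

Let $A$ and $B$ be registers of dimensions
\[
d_A=\lfloor d_q/2\rfloor\ge d_q/3\qquad\text{and}\qquad d_B=\lceil d/d_A\rceil\le4d/d_q.
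\]
Embed $\CC^d$ isometrically in $A\otimes B$; this does not change any Schatten norm.
For a unitary $W$ on $B$, define an isometry $V_W$ and a channel $\Phi_W$ by
\[
V_W\ket\psi=\frac{\ket0\otimes\ket\psi+\ket1\otimes(I_A\otimes W)\ket\psi}{\sqrt2},
\qquad \Phi_W(X)=\tr_B\bigl(V_WXV_W^\dag\bigr).
\]
The output has dimension $2d_A\le d_q$, so it fits in one message.

Index the basis of $B$ by the integers modulo $d_B$, and let
$\zeta=e^{2\pi\mathrm i/d_B}$. A \emph{randomly signed Fourier matrix} is a matrix with
entries
\begin{equation}\label{eq:W}
W_{jk}=x_jy_k\,\zeta^{jk}/\sqrt{d_B},
\end{equation}
where $x_j,y_k$ are independent uniform signs. It is unitary for every choice of signs.

\begin{algorithm}\label{alg:public}
Set $K=256$, $\theta=64\eps^2/(d\,d_B)$, and $n=\lceil150\,d\,d_B/\eps^2\rceil$.
\begin{enumerate}
\item Use the public coins to draw independent randomly signed Fourier matrices
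$W_1,\dots,W_K$.
\item For each $t\in[K]$, a separate group of $n$ nodes sends $\rho_t=\Phi_{W_t}(\rho)$.
\item The central node runs the test of Lemma~\ref{lem:hs} with
$\sigma_t=\Phi_{W_t}(\sigma)$, and accepts if it reports $S=0$.
\end{enumerate}
\end{algorithm}

\subsection{Upper bound proof}

The analysis needs one property of these channels.

\begin{lemma}\label{lem:compression}
For each Hermitian $\Delta$, with probability at least $7/8$,
\[
\sum_{t=1}^{256}\|\Phi_{W_t}(\Delta)\|_2^2\ge\frac{64}{d_B}\|\Delta\|_2^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:public-upper}]
If $\rho=\sigma$, then $S=0$. If $\|\rho-\sigma\|_1\ge\eps$, then~\eqref{eq:cs} and
Lemma~\ref{lem:compression} give $S\ge\theta$ with probability at least $7/8$. Our
choice of $n$ meets the requirement of Lemma~\ref{lem:hs}, so
Algorithm~\ref{alg:public} errs with probability at most $1/8+1/8$. It uses
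$256n=\bigo(d^2/(d_q\eps^2))$ nodes. A majority vote over $\bigo(\log(2/\delta))$
independent runs reduces the error to $\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compression}}

\begin{proof}
Assume $\Delta\ne0$, and write $\Delta=\sum_{j,k}\Delta_{jk}\otimes\ket k\bra j$ with
$\Delta_{jk}$ acting on $A$. Then $\sum_{j,k}\|\Delta_{jk}\|_2^2=\|\Delta\|_2^2$. In
block form with respect to the control qubit,
\[
\Phi_W(\Delta)=\frac12\begin{pmatrix}\tr_B\Delta&L^\dag\\ L&\tr_B\Delta\end{pmatrix},
\qquad L=\tr_B\bigl((I_A\otimes W)\Delta\bigr)=\sum_{j,k}W_{jk}\Delta_{jk}.
\]
Keeping only the two off-diagonal blocks, we get, for every unitary $W$,
\begin{equation}\label{eq:linear}
\|\Phi_W(\Delta)\|_2^2\ge\tfrac12Z_W,\qquad\text{where }
Z_W=\Bigl\|\sum_{j,k}W_{jk}\Delta_{jk}\Bigr\|_2^2.
\end{equation}
For $W$ as in~\eqref{eq:W}, apply Lemma~\ref{lem:signs} with
$v_{jk}=\zeta^{jk}\Delta_{jk}/\sqrt{d_B}$. It shows that $Z_W$ has mean
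$\mu=\|\Delta\|_2^2/d_B$ and variance at most $8\mu^2$. By Chebyshev's inequality,
\[
\Pr\Bigl[\sum_{t=1}^{256}Z_{W_t}<128\mu\Bigr]\le\frac{256\cdot8\mu^2}{(128\mu)^2}=\frac18.
\]
Together with~\eqref{eq:linear}, this proves the lemma.
\end{proof}

\begin{remark}
The bound is also attained by mixedness-preserving channels. Let $\beta=\Phi_W(I/d)$,
viewed as a state on $\CC^{d_q}$. Since $V_WV_W^\dag\preceq I$, we have
$\beta\preceq(d_B/d)I\preceq4I/d_q$. Hence
$X\mapsto\frac14\Phi_W(X)+\tr(X)\,(I/d_q-\beta/4)$ is a channel. It sends $I/d$ to
$I/d_q$ and $\rho-\sigma$ to $\frac14\Phi_W(\rho-\sigma)$, so using it costs a factor
of $16$ in the number of nodes.
\end{remark}

\section{Lower bound framework}\label{s:framework}

Given channels $\Phi_1,\dots,\Phi_m$ and a distribution $D$ over states, write
\begin{equation}\label{eq:states}
\beta_i=\Phi_i(I/d),\qquad\beta=\bigotimes_{i=1}^m\beta_i,\qquad
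\omega=\E_{\rho\sim D}\bigotimes_{i=1}^m\Phi_i(\rho).
\end{equation}
We start with the standard reduction to distinguishing $\beta$ from $\omega$.

\begin{lemma}\label{lem:reduction}
Let $D$ be supported on states with $\|\rho-I/d\|_1\ge\eps$. If a private-coin
protocol $\eps$-certifies $I/d$, then $\|\omega-\beta\|_1\ge1$. If a public-coin
protocol does so, the same inequality holds for some value of the seed.
\end{lemma}

\begin{proof}
Averaged over the seed, if there is one, $\tr(M(\beta-\omega))$ is at least
$\frac34-\frac14=\frac12$. For each seed it is at most $\frac12\|\omega-\beta\|_1$.
\end{proof}

Our distributions $D$ are indexed by large subspaces of $\cH_0$. From now on, fix
$0<\eps\le2^{-16}$ and put $\kappa=2^{11}\eps\le1/32$.

\begin{definition}\label{def:hard}
Let $\cV\subseteq\cH_0$ be a subspace of dimension $\ell\ge d^2/2$. Let $G$ be a
standard Gaussian vector in $\cV$, that is, one with independent $N(0,1)$ coordinates
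in any orthonormal basis. Call $G$ \emph{good} if $\|G\|_\infty\le32\sqrt d$ and
$\|G\|_2^2\ge\ell/32$. Let $D_\cV$ be the law of
\[
\rho_G=\frac1d\Bigl(I+\frac{\kappa}{\sqrt d}\,G\Bigr)
\]
conditioned on $G$ being good.
\end{definition}

\begin{lemma}\label{lem:good}
$G$ is good with probability at least $3/4$. If $G$ is good, then $\rho_G$ is a state
and $\|\rho_G-I/d\|_1\ge\eps$.
\end{lemma}

\begin{proof}
View $\CC^{d\times d}$ as a real Hilbert space under
$\operatorname{Re}\tr(X^\dag Y)$. Its standard Gaussian vector is
$\Gamma=\Gamma_1+\mathrm i\Gamma_2$, with $\Gamma_1,\Gamma_2$ independent and as in
Fact~\ref{fact:gordon}. Realize $G$ as the orthogonal projection of $\Gamma$ onto
$\cV$. Then $\E[\Gamma\mid G]=G$, so Jensen's inequality gives
$\E\|G\|_\infty\le\E\|\Gamma\|_\infty\le4\sqrt d$. By Markov's inequality,
$\Pr[\|G\|_\infty>32\sqrt d]\le1/8$, and
\[
\Pr\bigl[\|G\|_2^2<\ell/32\bigr]\le e\cdot\E\,e^{-32\|G\|_2^2/\ell}
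=e\,(1+64/\ell)^{-\ell/2}\le e/33<1/8.
\]
The second inequality is Bernoulli's, which applies since $\ell\ge2$.

Now let $G$ be good. Then $\tr G=0$ and $\kappa\|G\|_\infty\le\sqrt d$, so $\rho_G$ is
a state. Moreover $\|G\|_1\ge\|G\|_2^2/\|G\|_\infty\ge2^{-11}d^{3/2}$, so
$\|\rho_G-I/d\|_1=\kappa\,d^{-3/2}\|G\|_1\ge\eps$.
\end{proof}

\section{Lower bounds}\label{s:lower}

Let $\Phi:\CC^{d\times d}\to\CC^{d_q\times d_q}$ be a channel and put
$\tau=\Phi(I/d)$. Every state $\rho$ satisfies $0\preceq\Phi(\rho)\preceq d\tau$, so
all outputs of $\Phi$ live on the support of $\tau$. We restrict the output space to
this support, so that $\tau$ is invertible. Define $T_\Phi:\cH\to\cH$ by
\[
T_\Phi(X)=\tfrac1d\,\Phi^*\bigl(\tau^{-1/2}\,\Phi(X)\,\tau^{-1/2}\bigr).
\]
This is $\Phi$ followed by its Petz recovery map. Equivalently,
\begin{equation}\label{eq:form}
d\,\langle X,T_\Phi Y\rangle=\tr\bigl(\tau^{-1/2}\Phi(X)\,\tau^{-1/2}\Phi(Y)\bigr).
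\end{equation}
Both lower bounds follow from the next two lemmas.

\begin{lemma}\label{lem:spectrum}
The operator $T_\Phi$ is self-adjoint, fixes $I$, and has rank at most $d_q^2$. Its
eigenvalues lie in $[0,1]$. In particular, it leaves $\cH_0$ invariant,
$\tr T_\Phi\le d_q^2$, and $\|T_\Phi\|_2\le d_q$.
\end{lemma}

\begin{lemma}\label{lem:second-moment}
Let $T=\sum_{i=1}^mT_{\Phi_i}$, and let $\cV\subseteq\cH_0$ be a $T$-invariant subspace
of dimension at least $d^2/2$. Take $D=D_\cV$ in~\eqref{eq:states}. If
$\|\omega-\beta\|_1\ge1$, then
\[
\bigl\|T|_\cV\bigr\|_2>\frac{d^2}{3\kappa^2}.
\]
\end{lemma}

We first deduce the theorems, and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:public-lower}]
Take $\cV=\cH_0$, which does not depend on the seed. By Lemmas~\ref{lem:reduction}
and~\ref{lem:good}, some seed has $\|\omega-\beta\|_1\ge1$. For the channels of this
seed, Lemmas~\ref{lem:spectrum} and~\ref{lem:second-moment} give
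\[
\frac{d^2}{3\kappa^2}<\|T\|_2\le\sum_{i=1}^m\|T_{\Phi_i}\|_2\le m\,d_q.
\]
Thus $m>d^2/(3\kappa^2d_q)=\Omega(d^2/(d_q\eps^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private-lower}]
The channels are now fixed, so $\cV$ may depend on $T$. Let $\cV$ be spanned by the
eigenvectors of $T|_{\cH_0}$ with eigenvalue at most $4md_q^2/d^2$. By
Lemma~\ref{lem:spectrum}, the eigenvalues of $T$ are nonnegative and sum to at most
$md_q^2$. So at most $d^2/4$ of them exceed this threshold, and
$\dim\cV\ge d^2-1-d^2/4\ge d^2/2$. Lemmas~\ref{lem:reduction}, \ref{lem:good}
and~\ref{lem:second-moment} now give
\[
\frac{d^2}{3\kappa^2}<\bigl\|T|_\cV\bigr\|_2
\le\sqrt{\dim\cV}\cdot\frac{4md_q^2}{d^2}\le\frac{4md_q^2}{d}.
\]
Thus $m>d^3/(12\kappa^2d_q^2)=\Omega(d^3/(d_q^2\eps^2))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second-moment}}

\begin{proof}
Put $Q=\tr(\beta^{-1/2}\omega\,\beta^{-1/2}\omega)$ and
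$Y=\beta^{-1/4}(\omega-\beta)\beta^{-1/4}$. Since $\|\beta^{1/4}\|_4=1$, H\"older's
inequality gives
\begin{equation}\label{eq:holder}
\|\omega-\beta\|_1^2=\|\beta^{1/4}Y\beta^{1/4}\|_1^2\le\|Y\|_2^2=Q-1.
\end{equation}
The hypothesis therefore implies $Q\ge2$.

Let $G,G'$ be independent standard Gaussian vectors in $\cV$. They are orthogonal to
$I$, and $T_{\Phi_i}$ is self-adjoint and fixes $I$. So~\eqref{eq:form} yields
\[
\tr\bigl(\beta_i^{-1/2}\Phi_i(\rho_G)\,\beta_i^{-1/2}\Phi_i(\rho_{G'})\bigr)
=d\,\langle\rho_G,T_{\Phi_i}\rho_{G'}\rangle
=1+\frac{\kappa^2}{d^2}\langle G,T_{\Phi_i}G'\rangle.
\]
When $G$ and $G'$ are good, this quantity is nonnegative, being the trace of a product
of two positive semidefinite matrices. We may thus apply $1+s\le e^s$ to each factor
below. We then drop the conditioning, using Lemma~\ref{lem:good}:
\[
Q=\E\Bigl[\,\prod_{i=1}^m\Bigl(1+\frac{\kappa^2}{d^2}\langle G,T_{\Phi_i}G'\rangle\Bigr)
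\Bigm|G,G'\text{ good}\Bigr]
\le\frac{16}9\,\E\exp\Bigl(\frac{\kappa^2}{d^2}\langle G,TG'\rangle\Bigr).
\]
Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $(\kappa^2/d^2)\,T|_\cV$. If
the conclusion fails, then $\sum_j\lambda_j^2\le1/9$. In an eigenbasis the exponent is
$\sum_j\lambda_jg_jg_j'$, with $g_j,g_j'$ independent $N(0,1)$ variables. For
$|\lambda|<1$ we have
$\E e^{\lambda gg'}=\E e^{\lambda^2g^2/2}=(1-\lambda^2)^{-1/2}$. Hence
\[
Q\le\frac{16}9\prod_j(1-\lambda_j^2)^{-1/2}
\le\frac{16}9\Bigl(1-\sum_j\lambda_j^2\Bigr)^{-1/2}\le\frac{16}9\sqrt{\frac98}<2,
\]
a contradiction.
\end{proof}

\subsection{Channel norm upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:spectrum}]
The right side of~\eqref{eq:form} is symmetric in $X$ and $Y$, and for $X=Y$ it equals
$\|\tau^{-1/4}\Phi(X)\tau^{-1/4}\|_2^2$. So $T_\Phi$ is self-adjoint with nonnegative
eigenvalues. It factors through $\Phi(\cH)$, which has real dimension at most $d_q^2$.
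Since $\Phi(I)=d\tau$, we have $T_\Phi(I)=\Phi^*(I)=I$.

Finally, let $T_\Phi(X)=\lambda X$ with $\|X\|_\infty=1$. As a composition of positive
maps, $T_\Phi$ preserves order. Applying it to $-I\preceq X\preceq I$ gives
$-I\preceq\lambda X\preceq I$, so $\lambda\le1$.
\end{proof}

\begin{remark}\label{rem:hybrid}
Suppose each node may also send $n_c$ classical bits. Then $\Phi(\cH)$ consists of
block-diagonal matrices with $2^{n_c}$ blocks of size $d_q$, and the rank bound becomes
$2^{n_c}d_q^2$. The message size is used nowhere else. Replacing $d_q$ by
$2^{n_c/2}d_q$ thus gives the bounds $\Omega(d^2/(2^{n_c/2}d_q\eps^2))$ and
$\Omega(d^3/(2^{n_c}d_q^2\eps^2))$ of~\cite[Theorems~1.6 and~1.7]{Che26}.
\end{remark}

\appendix

\section{Private-coin upper bound}\label{s:private}

\begin{proof}[Proof of Theorem~\ref{thm:private-upper}]
Use the channels $\Phi_W$ of Section~\ref{s:upper}, with $W$ running through the
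$K=d_B^2$ Weyl unitaries $\sum_j\zeta^{bj}\ket{j+a}\bra j$, for $a,b$ modulo $d_B$.
Divided by $\sqrt{d_B}$, these form an orthonormal basis of $\CC^{d_B\times d_B}$. Let
$\Delta=\rho-\sigma$. By~\eqref{eq:linear} and Parseval's identity, applied to each
matrix entry on $A$,
\[
S=\sum_W\|\Phi_W(\Delta)\|_2^2
\ge\frac12\sum_W\Bigl\|\sum_{j,k}W_{jk}\Delta_{jk}\Bigr\|_2^2=\frac{d_B}2\|\Delta\|_2^2.
\]
If $\rho=\sigma$, then $S=0$. If $\|\Delta\|_1\ge\eps$, then~\eqref{eq:cs} gives
$S\ge\theta$ for $\theta=d_B\eps^2/(2d)$. By Lemma~\ref{lem:hs}, it is enough to assign
$n=\lceil1200\,d/\eps^2\rceil$ nodes to each $W$. The total is
$d_B^2\,n=\bigo(d^3/(d_q^2\eps^2))$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hs}}\label{s:hs}

The estimator is that of~\cite{BOW19}, specialized to a known reference state.

\begin{proof}
First consider one pair $\rho,\sigma$, and put $\Delta=\rho-\sigma$ and
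$s=\|\Delta\|_2^2$. The two-copy observable
\[
h=\mathrm{SWAP}-\sigma\otimes I-I\otimes\sigma+\tr(\sigma^2)\,I\otimes I
\]
is symmetric in its two registers and has $\|h\|_\infty\le3$. Averaging over one copy
of $\rho$ leaves
\[
g=\tr_2\bigl((I\otimes\rho)h\bigr)=\Delta-\tr(\sigma\Delta)\,I,
\]
which satisfies $\tr(\rho g)=s$ and $\|g\|_\infty^2\le4s$.

On $\rho^{\otimes n}$, measure $H=\binom n2^{-1}\sum_eh_e$, where $h_e$ is $h$ acting
on the pair $e$ of registers. The mean outcome is $\tr(\rho g)=s$. For two pairs $e$
and $f$, the quantity $\tr(\rho^{\otimes n}h_eh_f)$
\begin{itemize}
\item equals $s^2$ if $e$ and $f$ are disjoint;
\item equals $\tr(\rho g^2)\le4s$ if they share exactly one register, as one sees by
tracing out the other two;
\item is at most $9$ if $e=f$.
\end{itemize}
Each $e$ shares exactly one register with $2(n-2)$ pairs $f$. Therefore
\[
\Var(H)\le\frac{9+8(n-2)s}{\binom n2}\le\frac{36}{n^2}+\frac{16s}n.
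\]

Now do this for each $t\in[K]$ and add the outcomes, which are independent. The sum has
mean $S$ and variance at most $36K/n^2+16S/n$. Report $S=0$ when the sum is below
$\theta/2$. An error requires a deviation of at least $\theta/2$ if $S=0$, and of at
least $S/2$ if $S\ge\theta$. In both cases, Chebyshev's inequality and
$n\theta\ge600\sqrt K$ bound its probability by
\[
\frac{144K}{(n\theta)^2}+\frac{64}{n\theta}\le\frac{144}{600^2}+\frac{64}{600}<\frac18.\qedhere
\]
\end{proof}

\end{document}
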